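# When Should Sampling Robots Travel Straight? Exact Maximum-Entropy Paths for Transect Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov-based planners for sampling a Gaussian process along a transect are judged against the maximum-entropy paths, but their guarantees do not say what those paths are. This paper asks when they are straight parallel tracks, and what replaces the tracks when they are not. For a noise-free field with squared exponential covariance, we bound the entropy of arbitrary paths by a sum of one-column terms. This gives a test for the exact optimality of straight tracks at every horizon. In an explicit parameter range the test is necessary and sufficient for any number of robots, and passing it makes the Markov-based policy of Low, Dolan, and Khosla exactly optimal. For two robots and weak horizontal correlation, the test yields a sharp threshold in the vertical correlation. Just below the threshold we solve the infinite-horizon problem: the robots take turns stepping one row inward, with the $j$-th step in column $\lfloor j\lambda\rfloor$. The spacing $\lambda$ is a complete devil's staircase in the vertical correlation, and is irrational for uncountably many fields. This structure survives small measurement noise.

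**Keywords:** Multi-robot exploration, Gaussian process, maximum entropy sampling, Sturmian sequences

## 1. Introduction

A robot team that maps an environmental field from point measurements must decide where to take them. When the field is modeled as a Gaussian process (GP), a standard objective is the joint entropy of the measurements. The value of each measurement then depends on the whole history, and exhaustive planning takes time exponential in the horizon.

Low, Dolan, and Khosla [12] ease this cost on a transect by conditioning on the previous column only. Their multi-robot guarantee is an additive error bound. It requires equal normalized length-scales, an extra condition on posterior covariances, and a correlation that shrinks with the horizon. Cao, Low, and Dolan [5] allow a longer memory and state a bound that is quadratic in the horizon. Neither work identifies an optimal path. Nor do their bounds explain the experimental finding in [12] that large *vertical* correlation favors the Markov-based policy.

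When, then, is it exactly optimal for the robots to keep to fixed rows, and how does this plan first fail? Spreading the robots apart reduces redundancy within a column, while changing rows reduces redundancy between columns. We locate the point where the second effect wins. One might expect a simple weaving pattern beyond that point. We find infinitely many periodic patterns, interspersed with aperiodic ones.

The closest results concern sensor scheduling. Zhao et al. [14] approximate optimal Kalman filter schedules by periodic ones, and Han et al. [8] obtain periodic optimal schedules for a model with several separate systems. Dance and Silander [6] show that mechanical words govern the costly observation of a scalar time series. Devil's staircases are known for lattice gases with convex pair repulsion [2, 9], for the Frenkel–Kontorova model [1], and for products of $2\times2$ matrices [4, 13].

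We borrow from this literature the exchange argument that turns a repulsion inequality into even spacing. We also borrow the expansion in interactions between sparse defects [7]. The repulsion inequality itself needs a new proof, because the squared exponential field has no finite-dimensional state and its entropy couples arbitrarily many measurements. The specific contributions are:

- bounding the entropy of any $k$-robot path by one-column terms, which gives a horizon-independent optimality test (Section 4.1);
- locating the two-robot threshold exactly for weak horizontal correlation and, on three rows, within a factor of $1.07$ for all length-scales (Section 4.2);
- determining the optimal infinite-horizon paths just below that threshold (Section 5).

## 2. Transect Sampling Task

The transect is a grid with rows $0,\dots,r-1$ and columns $0,\dots,n$. A team of $k<r$ robots advances one column at a time and may sample any $k$ distinct rows in each column. A *path* is thus a sequence $x_0,\dots,x_n$ of $k$-element sets of rows. The *straight tracks* on a set $s$ are the path with every $x_i=s$.

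## 3. Information-Theoretic Path Planning

### 3.1 Notations and Preliminaries

We use the GP model of [12], scaled to unit signal variance. Let $\ell_1',\ell_2'$ be the horizontal and vertical length-scales in grid units, and put
$$\xi=e^{-1/(2\ell_1'^2)},\qquad p=e^{-1/(2\ell_2'^2)}.$$
Two measurements $i$ columns and $j$ rows apart have covariance $\xi^{i^2}p^{j^2}$, plus the noise variance $\nu\ge0$ if $i=j=0$. The noise-free covariance is $G\otimes C$, where $G=(\xi^{(i-j)^2})$ and $C=(p^{(i-j)^2})$. We write $|C_x|$ for the principal minor of $C$ on a set $x$.

Let $f(z)=\sum_{j\in\mathbb Z}\xi^{j^2}z^j$, let $h_j$ be the Fourier coefficients of $1/f$ on the unit circle, and set $h=h_0$. Then $1/h$ is the variance of one noise-free value given the rest of an infinite row. Hence $(G^{-1})_{ii}\le h$, with convergence to $h$ far from both ends.

### 3.2 Non-Markovian and Markov-Based Planning

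Write $\mathbb H[x_{0:n}]$ for the joint entropy of the measurements along a path. The non-Markovian problem is to maximize it. The Markov-based policy $\widetilde\pi$ of [12] instead maximizes $\sum_i\mathbb H[x_{i+1}\mid x_i]$ from a given start $x_0$.

We call a set $s$ *optimal* if its straight tracks have maximum entropy among all paths, at every horizon. We say that $\widetilde\pi$ *follows* $s$ if, started at $s$, it stays there. An infinite path is *rate-optimal* if the entropy of its first $n$ columns is within $o(n)$ of the maximum.

## 4. Straight Tracks

### 4.1 Performance Guarantees

Fix $s$. For another set $x$, let $\cos\theta_1,\dots,\cos\theta_k$ be the canonical correlations between the noise-free values at $x$ and at $s$ in one column. Exactly $|x\setminus s|$ of the angles are nonzero. None equals $\pi/2$, since all minors of $C$ are positive [10].

Let $\phi(t)=\log(1+t^2)$ and $\Delta(x)=\log(|C_x|/|C_s|)$. Define
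$$\mu(x)=\Delta(x)+\sum_j\Big[\log\cos^2\theta_j+\phi(\sqrt h\tan\theta_j)\Big]=\Delta(x)+\sum_j\log\big(1+(h-1)\sin^2\theta_j\big).$$
Define $\hat\mu(x)$ by replacing $\phi$ with its least concave majorant $\hat\phi$ on $[0,\infty)$. This majorant is linear, with slope below $0.805$, up to $t_0\approx1.98$, and equals $\phi$ afterwards.

**Theorem 1.** *Let $\nu=0$. For every path and every horizon,*
$$\mathbb H[x_{0:n}]-\mathbb H[s,\dots,s]\le\tfrac12\sum_i\hat\mu(x_i).$$
*If only one column is changed from $s$ to $x$, the left side tends to $\mu(x)/2$ as its distance from both ends grows.*

So $s$ is optimal if $\hat\mu\le0$, and only if $\mu\le0$. Neither condition involves the horizon, and the next result shows when the second is also sufficient. Call $x\ne s$ a *contender* if $h^{|x\setminus s|}|C_x|\ge|C_s|$.

**Theorem 2.** *Let $\nu=0$. Suppose every nonzero angle of every contender satisfies $\tan\theta\ge2$; this holds for all $k,r,\xi$ when $p\le1/5$. Then $s$ is optimal if and only if $\mu(x)\le0$ for all $x$. In that case $\widetilde\pi$ follows $s$.*

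### 4.2 The Two-Robot Threshold

From now on $k=2$, $r\ge3$, and $s=\{0,r-1\}$. A *detour* is a column in which one robot moves one row inward. It has one of two *sides*, according to which robot moves. We write $\mu=\mu(p)$ and $\theta$ for the value and the nonzero angle of a detour.

**Theorem 3.** *Let $\nu=0$.*

*(a) For every $r$ and $\xi$, if $p$ is close enough to $1$, then $s$ is optimal and $\widetilde\pi$ follows it.*

*(b) Let $r=3$ and $\psi(y)=(1+y)\big((1+y^2)^2-y\big)/(1-y)$. If $1.07\,h\le\psi(p^2)$, then $s$ is optimal and $\widetilde\pi$ follows it. If $h>\psi(p^2)$, then $s$ is not optimal.*

*(c) There is $\xi_0(r)\in(0,1/4]$, with $\xi_0(3)=1/4$, such that the following holds for $\xi\le\xi_0(r)$. The function $\mu$ has a unique zero $p_c$, and $s$ is optimal if and only if $p\ge p_c$. The policy $\widetilde\pi$ follows $s$ for all $p\ge p_c$, and also for $p$ slightly below $p_c$.*

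Part (a) gives a theoretical reason why large vertical correlation favors $\widetilde\pi$: for a noise-free field it can remove the loss altogether, however large the horizontal correlation. As $\xi\to0$, the threshold in (c) satisfies $p_c^{2(r-2)^2}\sim2\xi^2$, so it lies at $\ell_2'\sim(r-2)\ell_1'$. The Markov-based policy does not notice when it is crossed.

## 5. Optimal Paths Below the Threshold

Fix $r\ge3$ and $\xi\le\xi_0(r)$. Positive constants $\kappa$ and $K$ may depend on $r$ and $\xi$, and may change from line to line. Put $c=p^{(r-1)^2}$.

### 5.1 Interactions Between Detours

For a finite set $D$ of detours, let $F(D)$ be the change in $2\mathbb H$ that they cause in infinitely long straight tracks. A *gap* is the distance between consecutive detours. For sets $L,w,R$ of detours lying in this order, define
$$J(L,R\mid w)=F(L\cup w)+F(w\cup R)-F(w)-F(L\cup w\cup R),$$
and write $J(L,R)$ when $w$ is empty. The first lemma shows that detours gain nothing by clustering.

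**Lemma 4.** *Let $\nu=0$ and let $p$ be near $p_c$. Then*
$$F(D)\le\mu|D|-\kappa\sum_{\text{gaps }g\text{ of }D}\xi^{2g}.$$
*Also, $|J(L,R)|\le K\xi^{2g}$ when $L$ and $R$ are separated by a gap $g$.*

The second lemma is the main technical step. It shows that sparse detours repel across any number of intervening ones. The interaction is exponentially small in that number, so we need a *relative* error that does not grow with it.

**Lemma 5.** *There are $g_0$ and $p_0<p_c$ such that, for each $g_1$, the following holds for all $p\in(p_0,p_c)$ and all $\nu\le\nu_0(g_1)$, where $\nu_0(g_1)>0$. Let $L,R$ be nonempty, and let every gap of $L\cup w\cup R$ lie in $[g_0,g_1]$. Write $\approx$ for equality up to a factor in $[3/4,5/4]$.*

*(a) If $w$ is empty and the middle gap is $g$, then $J(L,R)\approx\tau^2\xi^{2g}$ when the two facing detours have the same side, and $J(L,R)\approx c^2\tau^2\xi^{2g}$ otherwise. Here $\tau>0$ is a constant.*

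*(b) If $w$ is nonempty, all sides alternate, and the gaps bordering $w$ are $g$ and $g'$, then*
$$J(L,R\mid w)\approx\Gamma(w)\,\xi^{2(g+g')},$$
*where $\Gamma(w)>0$ does not depend on $L$ or $R$.*

### 5.2 The Staircase

Let $P_\lambda$ be the path whose $j$-th detour is in column $\lfloor j\lambda\rfloor$, with alternating sides, and which equals $s$ in every other column.

**Theorem 6.** *Let $\nu=0$. There are $p_0<p_c$ and a continuous nondecreasing function $\lambda$ on $(p_0,p_c)$ such that:*

*(a) The path $P_{\lambda(p)}$ is rate-optimal. Every rate-optimal path has the same limiting frequencies of detours and of gap patterns as $P_{\lambda(p)}$.*

*(b) As $p\uparrow p_c$, we have $\lambda(p)\sim\ell_1'^2\log\frac1{p_c-p}$.*

*(c) Outside a relatively closed set of Hausdorff dimension zero, $\lambda$ is rational and locally constant.*

*On any compact interval $I\subset(p_0,p_c)$, parts (a) and (c) remain true for all sufficiently small $\nu>0$. The corresponding functions $\lambda_\nu$ are continuous and nondecreasing, and tend uniformly to $\lambda$ as $\nu\to0$.*

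The optimum is taken over all two-robot paths, with no restriction to detours. By continuity and (b), every sufficiently large real number is the optimal spacing of some field. When that number is irrational, no eventually periodic path is rate-optimal. By (c) such fields are rare, but they occur for arbitrarily small $\xi$, the regime most favorable to the Markov assumption.

## 6. Conclusion

For noise-free fields, a one-column test can certify that straight tracks and the Markov-based policy are exactly optimal. When the test first fails for two robots, the tracks acquire sparse alternating detours whose spacing follows a devil's staircase. Near the threshold these detours gain little entropy, so Theorem 6 describes the structure of the optimum rather than a large practical improvement. We have not proved a sharp test for noisy fields, and we have not extended the staircase to strong horizontal correlation or to parameters far from the threshold.

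## Appendix A. Proofs

All gains below are changes in $2\mathbb H$, that is, in log-determinants. Put $a=\xi^2/(1-\xi^2)$. Conditioning on the two nearest values in a row gives
$$h\ge\frac{1+\xi^4}{(1-\xi^2)^2}=1+2a(1+a)>(1+a)^2.\tag{1}$$

### A.1 Proof of Theorem 1

Choose vectors $v_0,\dots,v_{r-1}\in\mathbb R^r$ with Gram matrix $C$. The field in column $i$ and row $j$ can be written as $\langle v_j,X_i\rangle$, where $\operatorname{Cov}(X_i,X_l)=G_{il}I$.

The span of $\{v_j:j\in x_i\}$ has an orthonormal basis $\cos\theta_{ij}\,u_{ij}+\sin\theta_{ij}\,w_{ij}$, $j=1,\dots,k$. Here the $u_{ij}$ form an orthonormal basis of the span belonging to $s$. The $w_{ij}$ are unit vectors orthogonal to that span, and those with nonzero angles are mutually orthogonal.

Let $U$ and $W$ be the covariance matrices of the independent families $\langle u_{ij},X_i\rangle$ and $\langle w_{ij},X_i\rangle$. Let $T=\operatorname{diag}(\tan\theta_{ij})$. The matrix $U$ is conjugate to $G\otimes I_k$ by a block-diagonal orthogonal matrix. So the gain over straight tracks is
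$$\sum_i\Big[\Delta(x_i)+\sum_j\log\cos^2\theta_{ij}\Big]+\log\det(I+U^{-1}TWT).\tag{2}$$

The last determinant equals $\det(I+YY')$, where
$$Y=h^{-1/2}T^{1/2}U^{-1}T^{1/2},\qquad Y'=h^{1/2}T^{1/2}WT^{1/2}.$$
Both matrices are positive semidefinite, with diagonal entries at most $\sqrt h\tan\theta_{ij}$. Moreover, $\log\det(I+YY')=\sum_l\phi(t_l)$, where the $t_l$ are the singular values of $Y^{1/2}Y'^{1/2}$.

By the arithmetic–geometric mean inequality of [3], the $l$-th largest of these is at most the $l$-th largest eigenvalue of $(Y+Y')/2$. The function $\hat\phi$ is increasing and concave, and the eigenvalues of a symmetric matrix majorize its diagonal. Hence
$$\sum_l\phi(t_l)\le\operatorname{tr}\hat\phi\Big(\frac{Y+Y'}2\Big)\le\sum_{i,j}\hat\phi(\sqrt h\tan\theta_{ij}).$$
This proves the bound. If only column $i$ is changed, (2) equals $\mu(x)$ with $(G^{-1})_{ii}$ in place of $h$, which proves the limit. ∎

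### A.2 Proof of Theorem 2

Suppose $x_i=x\ne s$ is not a contender, and replace it by $s$. Condition on all the measurements that are kept. The covariance determinant of $x\setminus s$ is then at most $|C_x|/|C_{x\cap s}|$. That of $s\setminus x$ is at least $h^{-|x\setminus s|}|C_s|/|C_{x\cap s}|$, as is seen by conditioning on all other columns in full. So the replacement gains at least
$$-\Delta(x)-|x\setminus s|\log h>0.\tag{3}$$
A maximum-entropy path therefore uses only $s$ and contenders. For these $\hat\mu=\mu$, so Theorem 1 gives the equivalence.

Now assume $\mu\le0$, which implies $\Delta(x)<0$ for $x\ne s$. Replacing $x$ by $s$ raises the mutual information with each adjacent column by at most $\frac12|x\setminus s|\log(1+a)$. By (1) and (3), $\widetilde\pi$ also uses only $s$ and contenders.

Let $\theta_j(x,x')$ be the angles between $x$ and $x'$, and put
$$M(x,x')=\tfrac12\big(\Delta(x)+\Delta(x')\big)+\sum_j\log\big(1+a\sin^2\theta_j(x,x')\big).$$
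For paths starting at $s$, twice the Markov objective is a constant plus $\sum_iM(x_i,x_{i+1})+\Delta(x_n)/2$. It therefore suffices to show that $M<0$ except at $(s,s)$.

Apply Appendix A.1 to a two-column transect, where $1+a$ can replace $h$. For pairs drawn from $s$ and the contenders, this gives
$$M(x,x')\le\sum_{z\in(x,x')}\Big[\tfrac12\Delta(z)+\sum_j\log\big(1+a\sin^2\theta_j(z,s)\big)\Big].$$
By convexity and (1), $(1+at)^2<1+(h-1)t$ for $0<t\le1$. So $M(x,x')<(\mu(x)+\mu(x'))/2\le0$ unless $x=x'=s$.

Finally, let $p\le1/5$. The spectrum of $C$, and of each of its conditional covariance matrices, lies in $[0.59,1.41]$. Take unit-variance combinations $X,X'$ of $x\setminus s$ and $s\setminus x$, conditioned on $x\cap s$. Then $\operatorname{Var}(X+X')/\operatorname{Var}(X-X')\le1.41/0.59$. Thus $\cos\theta\le0.41$ and $\tan\theta>2$. ∎

### A.3 Proof of Theorem 3

**(a)** Let $p\to1$. For $x=\{j,l\}\neq s$ with $j<l$, we have $|C_x|/|C_s|\to(l-j)^2/(r-1)^2<1$. The corresponding plane is spanned by $v_j$ and $(v_l-v_j)/\|v_l-v_j\|$. Across choices of $j<l$, the inner products of these vectors tend to $1$ for two of the same kind, and to $0$ otherwise. So all angles tend to zero. Eventually $\hat\mu<0$ away from $s$, and $M<0$ away from $(s,s)$.

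For the remaining parts, put $p'=p^{(r-2)^2}$ and $m=(1-c^2)/(1-p'^2)$. A detour has
$$\cos^2\theta=\frac{(p-cp')^2}{(1-c^2)(1-p'^2)},\qquad \mu=\log\big(1+(h-1)\sin^2\theta\big)-\log m.$$
For $r=3$ and $y=p^2$, these give
$$m=(1+y)(1+y^2),\qquad \sin^2\theta=\frac{1-y}{1+y^2},\qquad\tan^2\theta=\frac{1-y}{y(1+y)}.$$

**(b)** On three rows, every $x\ne s$ is a detour. Put $d=\sqrt h\tan\theta$ and $d_*^2=(1+y^2)^2/y-1\ge2.079$. Then
$$\mu=\phi(d)-\phi(d_*),\qquad\hat\mu=\hat\phi(d)-\phi(d_*),\qquad d^2/d_*^2=h/\psi(y).$$
If $h>\psi(y)$, then $\mu>0$, so $s$ is not optimal.

Suppose $1.07h\le\psi(y)$. If $d_*\ge t_0$, then $\hat\phi(d)\le\hat\phi(d_*)=\phi(d_*)$. If $d_*<t_0$, then $\hat\phi(d)\le0.779\,d_*\le\phi(d_*)$, because $\phi(t)/t$ increases on $(0,t_0]$ and exceeds $0.779$ at $t^2=2.079$. In both cases $\hat\mu\le0$, so $s$ is optimal.

For $\widetilde\pi$, we have $M(x,s)<\mu/2$ and $M(x,x)=\Delta(x)<0$. Two opposite detours have $M=\log(1+a(1-y^2))-\log m$. If $m\ge2+2a$, this is negative. Otherwise, $\mu\le0$ and (1) give
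$$m-1\ge(h-1)(1-y^2)/m>a(1-y^2),$$
so it is negative again.

**(c)** We show that $\mu$ has a unique zero $p_c$, with $\mu'(p_c)<0$, and that:

- (i) for $p\ge p_c$, and for $p$ near $p_c$, only detours can be contenders, and when they are, $\tan\theta>2$;
- (ii) at $p_c$, we have $h\le1.17$, $h-1\le1.1\cot^2\theta$, and $c<1/2$.

Theorem 2 then proves (c), since the strict inequalities for $\widetilde\pi$ persist slightly below $p_c$. Fact (ii) is needed in Appendix A.4.

The bound $f(e^{it})\ge1-2\sum_{j\ge2}\xi^{j^2}+2\xi\cos t$ gives $h\le(0.992^2-1/4)^{-1/2}<1.17$ for $\xi\le1/4$. Together with (1), it also gives $h-1\sim2\xi^2$ as $\xi\to0$. In all cases $\mu(0+)=\log h>0$.

Let $r=3$. Then $\mu'<0$ on $(0,1)$ and $\mu(1-)<0$. A contender has $m\le h$, so $y\le0.17$ and $\tan^2\theta>4$. At the zero of $\mu$,
$$h-1=(m-1)/\sin^2\theta\le(1+y^2)^2\cot^2\theta\le1.1\cot^2\theta.$$

For general $r$, let $\xi\to0$. The function $m$ increases from $1$, so $m\le h$ confines $p$ to an interval shrinking to $0$. Outside that interval $\mu<0$. Inside it, $\cos\theta\sim p$ is increasing and $\mu'<0$. At the zero,
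$$h-1\sim p'^2\le p^2\sim\cot^2\theta.$$
Any set other than $s$ or a detour has $|C_x|/|C_s|\le(1-p^{2(r-3)^2})/(1-c^2)$. This bound decreases in $p$. It is below $h^{-2}$ at $p_c$, because $p^{2(r-3)^2}/p'^2\to\infty$. ∎

### A.4 Proof of Lemma 4

**The coefficients $h_j$.** Jacobi's product formula is
$$f(z)=\prod_{j\ge1}(1-\xi^{2j})(1+\xi^{2j-1}z)(1+\xi^{2j-1}/z).$$
It shows that $(-1)^jh_j>0$, and that the only zero of $f$ in $\xi^2\le|z|\le1$ is a simple zero at $-\xi$. Move the contour defining $h_j$ to $|z|=\xi^2$ and use $f(\xi^2z)=f(z)/(\xi z)$. With $A=\prod_j(1-\xi^{2j})^{-3}$, this gives $|h_j|=A\xi^j-\xi^{2j+1}|h_{j+1}|$ for $j\ge0$. Therefore
$$(1-\xi^2)A\xi^j\le|h_j|\le A\xi^j.\tag{4}$$
Define $\tau=A/(h+\cot^2\theta)$, evaluated at $p_c$. By (1), (4) and fact (ii),
$$0\le A-h\le ha\le h(h-1)/2<\cot^2\theta.$$
Since $\cot^2\theta<1/4$, we obtain
$$4/5\le\tau<1.\tag{5}$$

**A determinant formula.** This step allows $\nu\ge0$. Regress the inner measurements of the detours on both complete edge rows. Let $W$ be the residual covariance, and let $B$ hold the coefficients of the edge measurements that the detours omit. Let $Q$ be the precision matrix of the edge rows, restricted to those omitted measurements.

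Omitting them multiplies the covariance determinant by $\det Q$. Adding the inner measurements then multiplies it by $\det(W+BQ^{-1}B^\top)$. Hence
$$F(D)=\log|\det\mathcal K_D|,\qquad\mathcal K_D=\begin{pmatrix}Q&B^\top\\B&-W\end{pmatrix}.$$

Group the entries into $2\times2$ blocks $\mathcal K(v,u)$, one for each pair of detours. Denote sides by $\omega=\pm1$, and put $\chi_+(\omega)=1$, $\chi_-(\omega)=\omega$. The normalized sum and difference of the edge rows are independent, with spectra $D_\pm=(1\pm c)f+\nu$. So, on the infinite transect, the blocks are the Fourier coefficients of
$$\sum_\pm\frac{\chi_\pm(\omega)\chi_\pm(\omega')}{2D_\pm}\begin{pmatrix}1\\(p\pm p')f\end{pmatrix}\begin{pmatrix}1\\(p\pm p')f\end{pmatrix}^{\!\top}-\begin{pmatrix}0&0\\0&f_{\omega\omega'}\end{pmatrix}.\tag{6}$$
Here $f_{\omega\omega'}$ is the cross-spectrum of the two inner rows, an affine function of $f$. All diagonal blocks equal one matrix $\mathcal K_0$.

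At $\nu=0$ we have $B=\beta I$ with $\beta^2=\cos^2\theta/m$, and $W$ has diagonal $(1-p'^2)\sin^2\theta$. The entry of $Q$ at distance $j$ is $h_j/(1-c^2)$ for equal sides, and $-ch_j/(1-c^2)$ for opposite sides.

**The two bounds.** Let $\nu=0$. Scale $Q$ and $W$ to matrices $\hat Q,\hat W$ with unit diagonal, and let $t_l$ be the singular values of $\hat Q^{1/2}\hat W^{1/2}$. These lie in a fixed compact subset of $(0,\infty)$, and $\sum_lt_l\le|D|$ by the Cauchy–Schwarz inequality. With $d=\sqrt h\tan\theta>2$,
$$F(D)-\mu|D|=\sum_l\big(\phi(dt_l)-\phi(d)\big).$$
The tangent to $\phi$ at $d$ lies strictly above $\phi$ elsewhere, and $\phi''(d)<0$. So on that compact set, for some $0<\kappa<d\phi'(d)$,
$$\phi(dt)-\phi(d)\le d\phi'(d)(t-1)-\kappa(t-1-\log t).$$
Summing, and using $\det\hat W\le1$, gives
$$F(D)-\mu|D|\le\tfrac\kappa2\log\det\hat Q\le\tfrac\kappa2\sum_l\log(1-\hat Q_{l,l+1}^2).$$
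The last step holds because conditioning reduces variance. The first bound now follows from (4).

For the second, multiply the blocks joining $L$ to $R$ by $t\in[0,1]$. The inverse of the resulting matrix is uniformly bounded: after negating the rows belonging to $W$, its symmetric part is uniformly positive definite. The joining blocks have squared Frobenius norm $O(\xi^{2g})$. So the log-determinant has zero derivative at $t=0$, and second derivative $O(\xi^{2g})$ throughout. ∎

### A.5 Proof of Lemma 5

Put $\varepsilon=\xi^{g_0}$. Here $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly in the detour sets, on taking $g_0$ large, $p$ close to $p_c$, and then $\nu$ small in terms of $g_1$. We evaluate $c$ and $\alpha=A/(1-c^2)$ at $p_c$. Let $i_u$ be the column of detour $u$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$.

**Step 1: the blocks.** For small $\nu$, each $D_\pm$ has one zero $-\xi_\pm$ in $\xi^2\le|z|\le1$. It is real and simple, and tends to $-\xi$ as $\nu\to0$. Also $\xi_\pm\le\xi$, because $f>0$ on $[-1,-\xi)$.

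Taking residues in (6) gives, at distance $j\ge1$,
$$\mathcal K(v,u)=(-\xi)^j\big[U_v\Lambda^jU_u^\top+O(\xi^j)\big],\qquad\Lambda=\operatorname{diag}(\xi_+/\xi,\ \xi_-/\xi).\tag{7}$$
For a detour $u$ of side $\omega$,
$$U_u=\mathbf e_1q_\omega^\top+o(1),\qquad q_\omega=\sqrt{A/2}\,\big((1+c)^{-1/2},\ \omega(1-c)^{-1/2}\big)^\top.$$
Thus $q_\omega\cdot q_\omega=\alpha$ and $q_\omega\cdot q_{-\omega}=-c\alpha$. From Appendix A.4, $\alpha(\mathcal K_0^{-1})_{11}=\tau+o(1)$.

**Step 2: reduction to one entry.** Let $S$ be the Schur complement obtained by eliminating $w$. Then
$$J(L,R\mid w)=-\log\det\big(I-S_{LL}^{-1}S_{LR}S_{RR}^{-1}S_{RL}\big).\tag{8}$$
In operator norm, $S$ is within $O(\varepsilon)$ of the block-diagonal matrix with blocks $\mathcal K_0$. For $u$ left of $w$ and $v$ right of $w$, write $S(v,u)=(-\xi)^{i_v-i_u}\hat S(v,u)$.

We will find $N\ne0$ such that
$$\hat S(v,u)=O(|N|)\ \text{ for all pairs},\qquad\hat S(v,u)=N\big(\mathbf e_1\mathbf e_1^\top+o(1)\big)\ \text{ for the closest pair}.\tag{9}$$
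Each further detour outward contributes a factor of at most $\varepsilon$. So (9) implies that a single entry dominates $S_{RL}$ in Frobenius norm. By (8),
$$J=(1+o(1))\,(\tau N/\alpha)^2\,\xi^{2(i_v-i_u)},$$
where $u,v$ is the closest pair.

For empty $w$, (7) gives (9) with $N=\alpha$ or $N=-c\alpha$, which proves (a). For (b) it remains to prove (9) with $N$ independent of $L$ and $R$.

**Step 3: a linear system.** Number the detours of $w$ as $1,\dots,n$, with sides $\omega_j$, and put $\omega_{n+1}=-\omega_n$. Call an outside detour *adjacent* if it continues the alternation at a distance in $[g_0,g_1]$ from $w$.

A *source* is a finite family of vectors $b_u\in\mathbb R^2$, attached to possible detours at least $g_0$ columns left of $w$. We require $\sum\|b_u\|\le K_0$, where $K_0$ is an arbitrary fixed constant. Extend the source to $w$ by solving
$$\sum_u\mathcal K(j,u)(-\xi)^{i_u}b_u=0\qquad(j=1,\dots,n),$$
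where the sum runs over the source and $w$. For $v$ at least $g_0$ columns right of $w$, define the *output*
$$\sum_{u\in\text{source}}\hat S(v,u)b_u=(-\xi)^{-i_v}\sum_{u}\mathcal K(v,u)(-\xi)^{i_u}b_u.$$

Put $\sigma_j=\sum_{i_u<i_j}\Lambda^{i_j-i_u}U_u^\top b_u$ for $j\le n$. Put $\sigma_{n+1}=\sigma_n+U_n^\top b_n$ and $b_{n+1}=0$. By (7),
$$\begin{aligned}\mathcal K_0b_j+U_j\sigma_j&=O(\eta_j),\\ \sigma_{j+1}&=(I+o(1))(\sigma_j+U_j^\top b_j),\\ \text{output}&=U_v\Lambda^{i_v-i_n}\sigma_{n+1}+O(\eta_{n+1}),\end{aligned}\tag{10}$$
where $\eta_j=\sum_{l\in w,\,l\ne j}\varepsilon^{|l-j|}\|b_l\|+K_0\varepsilon^j$.

Use the coordinates $(\sigma_j',\sigma_j'')=(q_{\omega_j}\cdot\sigma_j,\ q_{-\omega_j}\cdot\sigma_j)/\alpha$. Without the error terms, each step of (10) multiplies them by
$$T=\begin{pmatrix}c\tau&1\\1-\tau&0\end{pmatrix},$$
which is invertible by (5).

Call a source *good* if $(\sigma_1',\sigma_1'')$ is within $\delta$ of $(-c,1)$, where $\delta$ is small and depends only on $c$ and $\tau$. The *reference source* places $\mathbf e_1$ on the adjacent detour at distance $g_0$. It is good.

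**Step 4: the errors are relatively small.** Take a good source and put $\rho_j=\|\sigma_j\|+\|b_j\|$, so that $\rho_1\ge\kappa$. We claim that $\rho_l\le K^{|l-j|}\rho_j$ for all $l,j$, with a suitable constant $K$.

Fix $j$, and let $l$ maximize $K^{-|l-j|}\rho_l$. Then $\rho_i\le K^{|i-l|}\rho_l$ for every $i$. Suppose $l\ne j$, and let $l'$ be the neighbor of $l$ in the direction of $j$. Then $\rho_{l'}\le\rho_l/K$, and both $\eta_l$ and $\eta_{l'}$ are $o(\rho_l)$.

Using (10) with $T$ or $T^{-1}$, we get $\rho_l\le K'\rho_{l'}+o(\rho_l)$, where $K'$ does not depend on $K$ or $K_0$. This is impossible for $K=2\max(K',1)$, which proves the claim.

It follows that $\eta_j=o(\rho_j)$, and then from (10) that $\rho_j=O(\|\sigma_j\|)$. So each step is multiplication by $T$, with error $o(\|\sigma_j\|)$.

**Step 5: positivity.** The first two images of $(-c,1)$ under $T$ are
$$\big(1-c^2\tau,\ -c(1-\tau)\big),\qquad\big(c(2\tau-1-c^2\tau^2),\ (1-\tau)(1-c^2\tau)\big).$$
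By (5) and $c<1/2$, the first has a positive first coordinate, and the second lies in the open positive quadrant.

The matrix $T$ preserves that open quadrant, and $T^2$ has positive entries. By induction in steps of two, the perturbed iterates with $j\ge3$ stay in a fixed cone bounded away from both axes. Hence $\sigma'_{n+1}\ge\kappa\|\sigma_{n+1}\|>0$ for every $n\ge1$.

By (10), the output of a good source is $O(\sigma'_{n+1})$ for every $v$. For adjacent $v$, it equals $\alpha\sigma'_{n+1}(\mathbf e_1+o(1))$.

**Step 6: comparison of sources.** Let $N=\alpha\sigma'_{n+1}$ for the reference source $b^*$. Suppose $b^*+tb$ and $b^*-tb$ are both good. Their values of $\alpha\sigma'_{n+1}$ are positive and sum to $2N$. So both outputs are $O(N)$, and by linearity the output of $b$ is $O(N/t)$.

If $b$ is a unit vector on any one detour, a small fixed $t$ is allowed. This gives the first part of (9).

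Now let $u$ be adjacent, and let $b$ be either $\mathbf e_2$ on $u$, or $\mathbf e_1$ on $u$ minus $b^*$. Then $b$ has $\sigma_1=o(1)$. So any fixed $t$ is allowed, once $K_0$ is chosen large enough, and the output of $b$ is $o(N)$. This gives the second part of (9). ∎

### A.6 Proof of Theorem 6

**Step 1: optimal paths admit no improving move.** Regard paths as two-sided sequences, padding finite ones with empty columns. Let $\Sigma(x)$ be the covariance operator of a path. Let $\Phi(x)$ be the sum of the diagonal entries of $\log\Sigma(x)$ in column $0$. For a finite path, $\log\det\Sigma(x)$ is the sum of $\Phi$ over all shifts of $x$.

The spectra of these operators lie in a fixed compact subset of $(0,\infty)$. Truncate $\Sigma$ to bandwidth $b$, and approximate the logarithm by a polynomial of degree $b$. This changes $\Phi$ by $O(e^{-\kappa b})$, and the result depends only on columns within distance $b^2$. So $\Phi$ has summable variations and is continuous in $(x,p,\nu)$.

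Let $\Phi^*$ be the maximum of $\int\Phi$ over shift-invariant measures on paths without empty columns. Passing to empirical measures shows that the largest log-determinant on $n$ columns is $n\Phi^*+o(n)$. It also shows that every limit of the empirical measures of a rate-optimal path is maximizing. Let $\mathcal M$ be the union of the supports of the ergodic maximizing measures. It is invariant under shifts and under the top–bottom mirror.

Consider two kinds of move: changing finitely many columns of a path, and cutting two paths and exchanging their right halves. The gain of a move is a uniformly convergent sum of changes in $\Phi$, so it is continuous in the paths and the parameters.

No move on members of $\mathcal M$ has positive gain. Suppose an exchange did. Its gain would stay above some $\gamma>0$ for all paths that agree with the given ones on large windows around the cuts. Take length-$n$ pieces of typical paths of the two measures. Each contains a positive density of disjoint copies of its window. Exchanging at successive copies produces two paths of total length $2n$, whose log-determinants sum to at least $2n\Phi^*+\gamma'n$ for some $\gamma'>0$. This is impossible for large $n$. The argument for finite changes is the same.

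Call a path *stable* if neither a finite change nor mirroring a right half has positive gain. Members of $\mathcal M$ are stable, since mirroring a half amounts to an exchange with the mirror image. Stability is a closed condition in $(x,p,\nu)$.

**Step 2: detours are sparse and alternate.** Let $\nu=0$. By (3) and fact (i), a stable path near $p_c$ uses only $s$ and detours.

At $p=p_c$, a stable path has at most one detour. Indeed, by Lemma 4, removing a finite run of consecutive detours gains at least
$$\kappa\sum_{\text{inner gaps}}\xi^{2g}-K\sum_{\text{bordering gaps}}\xi^{2g}.$$
Let the run exhaust all detours. Either the first sum diverges while the second stays bounded, or the first converges and the second tends to zero. If there are two detours, the gain is eventually positive in both cases.

By compactness, for any prescribed $g_0$ we can choose $p_0$ so that stable paths have no gap below $g_0$ when $p\in(p_0,p_c)$.

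Fix a compact interval $I\subset(p_0,p_c)$. On $I$, $\mu$ is bounded below by a positive number. By Lemma 4, inserting a detour in the middle of a long enough straight stretch has positive gain. So detours continue in both directions, with gaps at most some $g_1$. By Lemma 5(a) and $c<1/2$, two consecutive detours on the same side can be improved by mirroring the half between and beyond them. So the sides alternate.

These conclusions forbid finitely many finite patterns. By compactness, they also hold for $p\in I$ and all sufficiently small $\nu$. Here and below, estimates for finite detour sets pass to infinite ones by continuity of the gain.

**Step 3: the gaps are balanced.** We claim that any two runs of equally many consecutive gaps, taken from members of $\mathcal M$, have sums differing by at most $1$. Otherwise take a shortest counterexample, and mirror one path if needed so that the runs start on the same side.

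Suppose first that the runs are single gaps $g$ and $\bar g\ge g+2$. Exchange halves so that they become $g+1$ and $\bar g-1$. By Lemma 5(a), the gain is at least
$$c^2\tau^2\xi^{2g}\big(\tfrac34-\tfrac52\xi^2\big)>0.$$

If the runs are longer, every pair of corresponding proper prefixes or suffixes has sums differing by at most $1$. So the sums of every pair of proper prefixes differ by exactly $1$. The runs therefore have the forms $(g,\dots,g')$ and $(g+1,\dots,g'+1)$, with the same inner gaps.

Let $w$ be their common inner block of detours, with outer parts $L,R$ in the first path and $L',R'$ in the second. Exchanging inside $w$ gains
$$J(L,R\mid w)+J(L',R'\mid w)-J(L,R'\mid w)-J(L',R\mid w).$$
By Lemma 5(b), this is at least $\Gamma(w)\xi^{2(g+g')}(\frac34-\frac52\xi^2)>0$. Both cases contradict Step 1, which proves the claim.

All gap sequences in $\mathcal M$ are therefore balanced, with one common mean $\lambda$. By the Morse–Hedlund theory [11], a recurrent balanced sequence of mean $\lambda$ has the same finite blocks, with the same frequencies, as $\lfloor(j+1)\lambda\rfloor-\lfloor j\lambda\rfloor$. Almost every path of an invariant measure is recurrent. Since the sides alternate and $\Phi$ is mirror-invariant, $P_\lambda$ attains $\Phi^*$. This proves (a).

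Limits of maximizing measures are maximizing, so $\lambda$ is continuous in $(p,\nu)$. In particular, $\lambda_\nu\to\lambda$ uniformly on $I$.

**Step 4: growth of the spacing.** Let $\nu=0$. By Lemma 4, the gain per column of $P_\lambda$ is at most $(\mu-\kappa\xi^{2\lambda})/\lambda$. The optimal gain is nonnegative, so $\lambda\ge\ell_1'^2\log(1/\mu)-O(1)$.

For an integer $g$, the same lemma shows that $P_g$ gains at least $(\mu-K\xi^{2g})/g$ per column. Taking
$$g=\big\lceil\ell_1'^2\big(\log(1/\mu)+\log\log(1/\mu)\big)\big\rceil$$
gives $\lambda\le(1+o(1))g$. Since $\mu'(p_c)<0$, this proves (b).

**Step 5: monotonicity and completeness.** Let $\mu_\nu=\log|\det\mathcal K_0|$. Telescoping gives
$$F(D)=\mu_\nu|D|-\sum_{u<v}J(u,v\mid\text{the detours between them}).$$

For small $\nu$ and complex $p$ in a fixed small disc about $p_c$, the function (6) has no pole in $\xi^{1/2}\le|z|\le\xi^{-1/2}$. Its coefficients are thus $O(\xi^{|j|/2})$. Consider a term above that spans $n$ gaps, each at least $g$, with $g$ large. A Neumann series in (8) bounds it by $K\xi^{gn/4}$. Cauchy's estimate gives a bound of the same form for its $p$-derivative.

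In terms of the detour frequency $u=1/\lambda$, the gain per column of $P_\lambda$ is
$$V(u,p)=u\mu_\nu-\sum_{n\ge1}V_n(u,p).$$
Here $V_n$ is $u$ times the average, over $t\in[0,1)$, of the term with detours at $\lfloor j\lambda+t\rfloor$, $0\le j\le n$.

The gap pattern is constant on the $n+1$ arcs cut out by the points $-j\lambda\bmod1$. While $\lambda$ stays between consecutive fractions of denominator at most $n$, these patterns do not change. Each arc then has length $b+b'\lambda$, with fixed integers $|b'|\le n$ and $|b|\le n\lambda+1$. So $V_n$ is continuous in $u$ and affine on each such interval.

The slope of $V_n$, and the $p$-derivative of that slope, are $O(n^2\lambda\,\xi^{\lfloor\lambda\rfloor n/4})$. Both are therefore at most $\eta^n$, where $\eta$ is as small as we wish if $g_0$ is large.

Since $\partial_p\mu_\nu\le-2\kappa$ near $(p_c,0)$, the difference $V(u,p)-V(u',p)$ strictly decreases in $p$ whenever $u>u'$. The maximizing $u$ is thus nonincreasing in $p$, and $\lambda$ is nondecreasing.

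Finally, suppose $\lambda(p)$ lies strictly between two given consecutive fractions of denominator at most $n$. On that interval, $V$ is an affine function of $u$ plus a remainder with Lipschitz constant at most $2\eta^{n+1}$. At an interior maximum, the slope of the affine part has absolute value at most $2\eta^{n+1}$. This slope has $p$-derivative at most $-\kappa$, so $p$ is confined to a closed interval of length $O(\eta^n)$.

There are $O(n^2)$ such pairs of fractions in $[g_0,g_1]$. Outside the resulting $O(n^2)$ short intervals, $\lambda$ is continuous and takes finitely many rational values, so it is locally constant. The intersection of these covers over all $n$ is closed and has Hausdorff dimension zero. This proves (c) on $I$. For $\nu=0$, exhausting $(p_0,p_c)$ by compact intervals completes the proof. ∎
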